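# Global Least-Squares Inversion of Arbitrary Data by Differential Semblance, for Identifiable Finite-Dimensional Models

Claude

*Autonomous unpublished manuscript*

**Abstract** Differential Semblance Optimization (DSO) was designed to reach the global minimizer of the highly nonconvex Output Least–Squares (OLS) objective function. We show that DSO can attain the global minimum, to any prescribed tolerance, for every data set, with no restriction on the size or the form of the noise. The velocity model must depend on a fixed number $k$ of parameters, and must be identifiable from noise-free data in a sense made precise below.

For data of bandwidth $\Omega$, the algorithm uses $O(\log\Omega)$ linear least–squares solves. The constant depends on the tolerance and on the family of models, and grows at least exponentially with $k$. Under one further stability assumption, the tolerance can be made relative to the optimal residual.

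Under a kinematic identifiability condition, the assumptions are verified for moveout models and, above a fixed frequency, for the three-dimensional acoustic wave equation in smooth nontrapping media. Caustics are allowed. In these examples, a method that uses only OLS solves of fixed relative accuracy needs on the order of $\Omega^k$ of them.

## 1 Introduction

In seismic velocity inversion, the predicted data $A(x)y$ depend nonlinearly on velocity parameters $x$ and linearly on a source $y$. A linear constraint $Wy=0$ singles out the physical sources. Given data $d$, the OLS and DSO objective functions are

$$J_\infty(x,d)=\min\{\|A(x)y-d\|^2: Wy=0\},$$
$$J_r(x,d)=\min_y\{\|A(x)y-d\|^2+r^2\|Wy\|^2\}.$$

We call the solution of either linear problem an *inner solve*. One wants the global minimizer of $J_\infty$. At frequency $\Omega$, however, this function is nearly flat outside wells of width $1/\Omega$, so a search over $k$ parameters takes about $\Omega^k$ inner solves.

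Gockenbach [5] (see also [6]) interpreted $J_r$ as a regularization of the dual function
$$J_0(x,d)=\min\{\|Wy\|^2:A(x)y=d\}.$$
He showed that, if the dual problem is well behaved and the noise is small and smooth, minimizers of $J_r$ form a path ending at a local minimizer of $J_\infty$. He points out that his analysis does not identify this point with the global minimizer [5, Section 7.3].

Later guarantees also concern data that are exact or dominated by the signal. Symes showed that the stationary points of a layered DSO function are asymptotically global minimizers [13]. Stolk and Symes showed that smooth objective functions are essentially of DSO type [12]. For one trace and one slowness, Symes located all stationary points of an extended objective function when the noise-to-signal ratio is below $(\sqrt5-1)/2$. He also observed that no such statement can hold at ratio one [14]. For transmitted waves with caustics, surface source extensions [15] appear promising, but a theoretical justification is still missing for many of the proposed extensions [16].

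We use $J_r$ in a different way. One value of $J_r$ bounds $J_\infty$ from below on a ball of radius about $1/r$, at every frequency. We combine this bound with a *deflation* step, which removes energy from the data while hardly changing their projection onto the predictions of any physical model. The resulting search keeps a bounded number of cells at each scale, whatever the data may be. It returns $\hat x$ with
$$J_\infty(\hat x,d)\le\min_xJ_\infty(x,d)+\epsilon\|d\|^2$$
after $C_\epsilon\log(2\Omega)$ inner solves (Theorem 1). With one more assumption, it achieves
$$J_\infty(\hat x,d)\le(1+\epsilon)\min_xJ_\infty(x,d)+\delta\|d\|^2$$
after $C_\epsilon\log(1/\delta)\log(2\Omega)$ inner solves (Theorem 2).

The constants are large and at least exponential in $k$. The results remove the power of the frequency from the number of solves. They do not address models with very many parameters.

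Two ideas come from elsewhere. Pruning a tree by the energy in each cell is due to Goldreich and Levin [7] and Kushilevitz and Mansour [9]. Related algorithms of logarithmic cost exist for linear phases [10] and for quadratic phases over finite fields [2]. These rely on algebraic structure which our problem lacks. The energy argument that limits the number of deflations is modeled on Frieze and Kannan [3]. We also note that hierarchical semicoherent searches are used in pulsar astronomy [11], and that Harrach [8] applies branch and bound to elliptic inverse problems with exact data. To our knowledge, the passage from hypotheses on exact data to a logarithmic bound for arbitrary data is new.

Section 2 introduces two examples, and Section 3 lists the abstract assumptions. Section 4 gives the lower bound and the deflation step. Section 5 contains the algorithm and the main theorems. In Section 6 we verify the assumptions for the examples and prove the lower bound for OLS methods.

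## 2 Examples

The parameters lie in $K=[0,1]^k$, with distances measured in the maximum norm. The receivers $h$ fill a set $Z$, which is a closed box in $\mathbb R^m$ or the sphere $S^2$. Its measure is normalized to one.

Signals are periodic in time. They are represented by their coefficients $d_\omega\in L^2(Z)$ with respect to $e^{-i\omega t}$, for integers $\omega\ge\omega_0\ge1$. We set
$$\|d\|^2=\sum\|d_\omega\|^2,\qquad \|y\|^2=\sum\left(\omega^2\|y_\omega\|^2+\|\nabla y_\omega\|^2\right).$$
In both examples,
$$(A(x)y)_\omega=-i\omega\,U(x,\omega)y_\omega,\qquad Wy=\nabla_hy,\tag{2.1}$$
where $U(x,\omega)$ is unitary on $L^2(Z)$. As in [5], $y$ is the primitive of a source that is allowed to depend on $h$. Physical data have the form $f_\omega U(x,\omega)1$, with an unknown wavelet $f$.

To treat finite and infinitesimal changes of the model together, we use the compact set
$$\mathcal C=\{(x,\rho,v):\ |v|=1,\ \rho\ge0,\ x\in K,\ x+\rho v\in K\}.$$

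### 2.1 Moveout models

Let $\tau(x,h)$ be a travel time, smooth near $K\times Z$. Let $U(x,\omega)$ be multiplication by $e^{i\omega\tau(x,\cdot)}$. For each point of $\mathcal C$ put
$$\varphi(h)=\int_0^1D_x\tau(x+t\rho v,h)v\,dt.$$
The identifiability condition is:

**(M)** For every point of $\mathcal C$, $\nabla\varphi\ne0$ almost everywhere on $Z$.

For exact data $p\neq0$ generated by $x$, the dual function is
$$J_0(z,p)=\|p\|^2\,\|\nabla\tau(z,\cdot)-\nabla\tau(x,\cdot)\|^2.$$
If $\tau$ is analytic in $h$, then (M) says exactly that, for each $x$, this function vanishes only at $z=x$ and has a positive definite Hessian there. The dual function may have any number of other stationary points.

Both examples of [5] satisfy (M). This is clear for plane wave detection, where $\tau=xh$. For a layer of velocity $c$ and depth $a$ over a half-space, $\tau=2\sqrt{a^2+h^2}/c$, and
$$(\partial_h\tau)^{-2}=\frac{c^2}4+\frac{c^2a^2}{4h^2}.$$
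The map $(c,a)\mapsto(c^2,c^2a^2)$ is an injective immersion of the open positive quadrant. Hence (M) holds on every compact rectangle in that quadrant.

### 2.2 The acoustic wave equation

Let the slowness $n(x,q)>0$ be smooth in $x$ and $q\in\mathbb R^3$, and equal to one for $|q|\ge1$. Assume that each medium is *nontrapping*: every ray leaves the unit ball in both directions.

For $g\in L^2(S^2)$, let $Fg$ be the solution of $(\Delta+\omega^2n^2)Fg=0$ with
$$Fg(q)\sim\frac1{i|q|}\left(e^{i\omega|q|}(Sg)(q/|q|)-e^{-i\omega|q|}g(-q/|q|)\right),\qquad |q|\to\infty.$$
This defines the unitary scattering matrix $S=S(x,\omega)$, and we take $U=S$.

The OLS problem is then full waveform inversion for a converging spherical wave with unknown wavelet, recorded in the far field in all directions. No ray or single-scattering approximation is made. An inner solve applies $S^*$, a function of the spherical Laplacian, and $S$. It therefore takes two wave simulations.

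Let $\chi_x$ map the incoming oriented line of a ray to its outgoing line. Let $\ell_h$ be the line through the origin with direction $h$, and let $\gamma_{x,h}$ be the ray that enters along $\ell_h$. With $dl$ denoting arclength, the identifiability conditions are:

**(R1)** If $x\ne z$, the line $\chi_z^{-1}\chi_x(\ell_h)$ misses the origin for almost every $h$.

**(R2)** For every $x$ and every $v\ne0$, the function $\varphi(h)=\int_{\gamma_{x,h}}D_xn\,v\,dl$ has nonzero gradient almost everywhere.

These conditions require almost every ray to sense each change of the model, which generally excludes parameters of small spatial support. They do not exclude caustics; see the end of Section 6.3.

## 3 Abstract formulation

Let $Y$, $D$ and $E$ be real Hilbert spaces; complex spaces are regarded as real. Let $W\in\mathcal L(Y,E)$, and let $A(x)\in\mathcal L(Y,D)$ for $x\in K$. The space of *exact data* for the model $x$ is $\mathcal M(x)=A(x)\mathcal N(W)$.

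Let $\Lambda\ge0$ be a self-adjoint operator on $D$, and let $\Pi_\Omega$ be its spectral projection for $[0,\Omega]$. In the examples, $\Lambda$ is multiplication by $\omega$ and $\Pi_\Omega$ is a low-pass filter.

Our first assumption is the joint coercivity used in [5].

**(H1)** For each $x$, the form $\|A(x)y\|^2+\|Wy\|^2$ is coercive on $Y$.

It follows that $\mathcal M(x)$ is closed. We write $P(x)$ for the orthogonal projection onto it.

The remaining assumptions involve a constant $L\ge1$ and a nonincreasing function $\psi\ge0$ that tends to zero at infinity. They are to hold for all $x,z\in K$, $r>0$ and $p\in\mathcal M(x)$.

**(H2)** $J_r(z,p)\le L^2r^2|x-z|^2\|p\|^2$.

**(H3)** $J_\infty(z,p)-J_r(z,p)\le\psi(r|x-z|)^2\|p\|^2$.

**(H4)** $\|(P(x)-P(z))d\|\le L|x-z|\,\|\Lambda d\|$ for $d$ in the domain of $\Lambda$.

**(H5)** $\|\min(1,|x-z|\Lambda)p\|\le L\,J_\infty(z,p)^{1/2}$.

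Since $J_r\le r^2J_0$, (H2) follows from a quadratic upper bound on the dual function. Assumption (H3) says that, for exact data, DSO and OLS nearly agree once the model error is much larger than $1/r$. Assumption (H5) is used only in Theorem 2. We do not assume that $J_r$ is smooth or that $J_0$ is convex.

## 4 Analysis of the inner problem

Throughout Sections 4 and 5 we assume (H1)–(H4). Define
$$R_r(x)=A(x)\left(A(x)^*A(x)+r^2W^*W\right)^{-1}A(x)^*,\qquad G_r(x)=R_r(x)-P(x).$$
The normal equations give
$$J_r(x,d)=\langle d,(I-R_r(x))d\rangle,\qquad J_\infty(x,d)=\|d\|^2-\|P(x)d\|^2.$$
Because $0\le J_r\le J_\infty$, we have $P\le R_r\le I$. Thus $G_r$ and $I-R_r$ both lie between $0$ and $I$, and
$$\langle d,G_r(x)d\rangle=J_\infty(x,d)-J_r(x,d).$$

An inner solve with data $e$ returns the fitted data, $P(x)e$ or $R_r(x)e$. It has *relative accuracy* $\theta$ if its error is at most $\theta\|e\|$.

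The first lemma shows that a small gap between the two objective functions at one point controls OLS on a whole ball.

**Lemma 1** *For all $e\in D$, $x,z\in K$ and $r>0$,*
$$\|P(x)e\|\le\|P(z)e\|+\langle e,G_r(z)e\rangle^{1/2}+Lr|x-z|\,\|e\|.$$

Proof: Apply $P(x)$ to
$$e=P(z)e+G_r(z)e+(I-R_r(z))e.$$
For the second term, use $G_r^2\le G_r$. For the third, note that $\|(I-R_r(z))p\|^2\le J_r(z,p)$ for every $p$. By (H2), $(I-R_r(z))P(x)$ has norm at most $Lr|x-z|$, and so does its adjoint. □

For general data the gap can be large at many places. In a moveout model with a line of receivers, for instance, DSO accepts a narrow beam under every model that has the right slope at the location of the beam. These models form a hypersurface. The next lemma shows that energy of this kind can always be discarded.

Fix $0<\eta\le1/25$. Choose $\Theta\ge1$ with $\psi(\Theta)\le\eta^2$, and put $N=\lceil\eta^{-4}\rceil$.

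**Lemma 2** *Let $\|e\|\le1$, and let $z_1,\dots,z_N\in K$ have mutual distances greater than $2\Theta/r$. Suppose that*
$$\|g_i-G_r(z_i)e\|\le\eta^3,\qquad\langle e,g_i\rangle>2\eta^2,\qquad i=1,\dots,N.$$
*Then $e'=e-N^{-1}\sum g_i$ satisfies:*

1. $\|e\|^2-\|e'\|^2\ge\eta^2/2$;
2. $\|P(x)(e-e')\|\le5\eta\,(\|e\|^2-\|e'\|^2)$ *for every $x\in K$.*

Proof: Put $\bar G=N^{-1}\sum G_r(z_i)$ and $\gamma=\langle e,\bar Ge\rangle$. Then $\gamma\ge2\eta^2-\eta^3\ge\eta^2$. Since $0\le\bar G\le I$,
$$\|e-\bar Ge\|^2\le\|e\|^2-\gamma.$$
The vector $e'$ is within $\eta^3$ of $e-\bar Ge$, so
$$\|e'\|^2\le\|e\|^2-\gamma+3\eta^3\le\|e\|^2-\gamma/2.\tag{4.1}$$
This proves the first assertion.

Now let $p\in\mathcal M(x)$ be a unit vector. At most one of the $z_i$ lies within $\Theta/r$ of $x$. Applying (H3) to the others gives
$$\langle p,\bar Gp\rangle\le N^{-1}+\psi(\Theta)^2\le2\eta^4.$$
The Cauchy–Schwarz inequality for the form $\bar G$, together with $\gamma\ge\eta^2$, yields
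$$|\langle p,e-e'\rangle|\le\sqrt2\,\eta^2\sqrt\gamma+\eta^3\le(\sqrt2+1)\eta\gamma.$$
The second assertion now follows from (4.1). □

The right-hand side in the second assertion telescopes. Any number of deflations, at any values of $r$, therefore changes $P(x)e$ by at most $5\eta$, simultaneously for all $x$.

## 5 Analysis of the outer problem

### 5.1 The algorithm

A *cell of level $j$* is a closed dyadic subcube of $K$ with side $2^{-j}$. For $\Omega\ge1$, put
$$M=N\left(\frac{10L\Theta}{\eta}\right)^k,\qquad j_1=\left\lceil\log_2\frac{L\Omega}\eta\right\rceil,\qquad\nu(\eta,\Omega)=M\,(3j_1+5\eta^{-2}).\tag{5.1}$$
The number $M$ depends neither on the data nor on $\Omega$.

The input is a vector $d$ and a list $\mathcal A$ of at most $M$ cells of a common level $j$. Set $e=d$.

1. If $j\ge j_1$ or $\mathcal A$ is empty, retire all cells of $\mathcal A$ and go to Step 5.
2. Put $r=\eta2^j/L$. At the center $z$ of each cell of $\mathcal A$, use two inner solves to compute an approximation $g_z$ of $G_r(z)e$. Call the cell *unresolved* if $\langle e,g_z\rangle>2\eta^2$.
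3. Choose a maximal family of centers of unresolved cells with mutual distances greater than $2\Theta/r$. If it has at least $N$ members, use $N$ of them to replace $e$ by the vector $e'$ of Lemma 2, and return to Step 2.
4. Otherwise, retire the cells that are not unresolved. Replace $\mathcal A$ by the children of the unresolved cells, increase $j$ by one, and return to Step 1.
5. Compute $\|P(z)d\|$ at the center of each retired cell. Return a center $\hat x$ with the largest computed value.

**Lemma 3** *Suppose that $\|d\|\le1$, that $\|d-\Pi_\Omega d\|\le\eta$, and that the inner solves have relative accuracy $\eta^3/2$. Then the algorithm stops after at most $\nu(\eta,\Omega)$ inner solves. The retired cells cover the initial cells. If $x$ lies in a retired cell with center $z$, then*
$$\|P(x)d\|\le\|P(z)d\|+12\eta.\tag{5.2}$$

Proof: By induction and Lemma 2, $\|e\|\le1$ throughout. There are at most $2\eta^{-2}$ deflations in the entire run, and at all times
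$$\|P(x)(d-e)\|\le5\eta\quad\text{for all }x\in K.\tag{5.3}$$

When Step 4 is reached, every unresolved center lies within $2\Theta/r=(2L\Theta/\eta)2^{-j}$ of one of fewer than $N$ points. Hence there are at most $N(4L\Theta/\eta+1)^k$ unresolved cells, and they have at most $M$ children. So $\mathcal A$ never has more than $M$ members.

Step 2 is executed at most $j_1+2\eta^{-2}$ times, at a cost of at most $2M$ solves each time. Step 5 costs at most $M(j_1+1)$ solves. This gives the count. The covering property holds because each cell is either retired or subdivided.

If a cell is retired in Step 4, then
$$\langle e,G_r(z)e\rangle\le2\eta^2+\eta^3\le(3\eta/2)^2,\qquad Lr|x-z|\le\eta/2.$$
Lemma 1 gives $\|P(x)e\|\le\|P(z)e\|+2\eta$, and two applications of (5.3) give (5.2).

If a cell is retired in Step 1, apply (H4) to $\Pi_\Omega d$. Since $\|P(x)-P(z)\|\le1$,
$$\|(P(x)-P(z))d\|\le L2^{-j_1}\Omega+\eta\le2\eta,$$
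and (5.2) holds again. □

### 5.2 Global minimization

**Theorem 1** *Assume (H1)–(H4). Let $0<\epsilon\le1$ and $\eta=\epsilon/25$. Let $d$ be any element of $D$, and let $\Omega\ge1$ satisfy $\|d-\Pi_\Omega d\|\le\eta\|d\|$. Then at most $\nu(\eta,\Omega)$ inner solves, of relative accuracy $\eta^3/2$, produce $\hat x\in K$ with*
$$\|P(\hat x)d\|\ge\max_K\|P(x)d\|-\tfrac\epsilon2\|d\|,\qquad J_\infty(\hat x,d)\le\min_KJ_\infty(x,d)+\epsilon\|d\|^2.$$

Proof: Normalize so that $\|d\|=1$. By (H4) and density, $P(x)d$ is continuous in $x$, so the extrema exist. Start the algorithm from the single cell $K$, and apply (5.2) at a maximizer of $\|P(x)d\|$. Errors in Step 5 lose at most a further $\eta^3$, and $12\eta+\eta^3\le\epsilon/2$. This proves the first inequality. The second follows because all the norms involved are at most one. □

Every $d\in D$ admits such an $\Omega$. The data need not be close to exact data, and the minimizer need not be unique.

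### 5.3 Accuracy relative to the residual

When the optimal residual is small, an error of $\epsilon\|d\|^2$ is too coarse. We then apply the algorithm to a suitable high-frequency part of the data.

**Theorem 2** *Assume (H1)–(H5). Let $0<\epsilon\le1$, $0<\delta\le1/2$ and $\eta=\epsilon/(600L^3)$. Let $d\in D$, and let $\Omega\ge1$ satisfy $\|d-\Pi_\Omega d\|\le\eta\sqrt\delta\,\|d\|$. Then spectral filtering of $d$ and at most*
$$1+\lceil\log_2(1/\delta)\rceil\,\nu(\eta,\Omega)$$
*exact inner solves produce $\hat x\in K$ with*
$$J_\infty(\hat x,d)\le(1+\epsilon)\min_KJ_\infty(x,d)+\delta\|d\|^2.$$

Proof: Let $\|d\|=1$, write $J=J_\infty(\cdot,d)$, and let $x_*$ be a minimizer. Suppose that we have a point $x_0$ with $J(x_0)=\sigma^2$. If $\sigma^2\le\delta$, we stop. Otherwise we construct $x_1$ with
$$J(x_1)\le J(x_*)+\tfrac\epsilon2J(x_0).\tag{5.4}$$

Put $p=P(x_0)d$ and $s=3L\sigma$. Then $\|d-p\|=\sigma$ and $J_\infty(x_*,p)^{1/2}\le2\sigma$. By (H5),
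$$\|\min(1,|x_*-x_0|\Lambda)d\|\le\sigma+2L\sigma\le s.$$
Let $\rho$ be the largest number in $[0,1]$ with $\|\min(1,\rho\Lambda)d\|\le s$. Then $\rho>0$ and $|x_*-x_0|\le\rho$. Split $d=d_0+d_1$, where $d_0=\Pi_{1/\rho}d$. We have
$$\|\Lambda d_0\|\le s/\rho,\qquad\|d_1\|\le s,\qquad\|d_1-\Pi_\Omega d_1\|\le\eta\sqrt\delta\le\eta s.$$

Let $j$ be the least integer with $2^{-j}\le\eta\rho$. At most $(4/\eta+2)^k\le M$ cells of level $j$ meet the ball $|x-x_0|\le\rho$. Run Steps 1–4 on these cells with data $d_1/s$. In place of Step 5, let $x_1$ minimize $J$ over the retired centers.

Let $z$ be the center of a retired cell containing $x_*$. Orthogonality gives, for every $x$,
$$J(x)=\|d-P(x)d_0\|^2-\|P(x)d_1\|^2.$$
By Lemma 3,
$$\|P(x_*)d_1\|^2-\|P(z)d_1\|^2\le24\eta s^2.$$
Also $\|d-P(x_*)d_0\|\le\sigma+s\le2s$, and (H4) gives $\|(P(z)-P(x_*))d_0\|\le L\eta s$. Therefore
$$\|d-P(z)d_0\|^2-\|d-P(x_*)d_0\|^2\le5L\eta s^2.$$
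Adding the two estimates, we find
$$J(z)-J(x_*)\le29L\eta s^2=261L^3\eta\sigma^2,$$
which proves (5.4).

Start from any point and repeat the construction $\lceil\log_2(1/\delta)\rceil$ times. The final value of $J$ is at most $J(x_*)/(1-\epsilon/2)+\delta$, and $1/(1-\epsilon/2)\le1+\epsilon$. □

## 6 The examples revisited

### 6.1 Reduction to a single frequency

Consider a model of the form (2.1). In this section inner products are complex. For $z=x+\rho v$ with $(x,\rho,v)\in\mathcal C$ and $\rho>0$, put
$$u=U(z,\omega)^*U(x,\omega)1,\qquad\lambda=\omega\rho.$$
We shall prove the following estimates, uniformly on $\mathcal C$ and for $\omega\ge\omega_0$.

**(U1)** $\|u-1\|+\|\nabla u\|\le C\lambda$.

**(U2)** For $0<\kappa\le1$ and $w\in H^1(Z)$,
$$|\langle u,w\rangle|\le\beta(\kappa)\|w\|+C_\kappa\lambda^{-1}(\|w\|+\|\nabla w\|),$$
where $\beta(\kappa)\to0$ as $\kappa\downarrow0$.

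**(U3)** $1-|\langle u,1\rangle|^2\ge c\min(1,\lambda^2)$, with $c>0$.

Taking $w=1$ in (U2) shows that
$$\langle u,1\rangle\to0\quad\text{uniformly as }\lambda\to\infty.\tag{6.1}$$

**Lemma 4** *Conditions (U1)–(U3) imply (H1)–(H5).*

Proof: Assumption (H1) holds by the choice of the norm on $Y$. The inner problems decouple in $\omega$, so it suffices to consider $p=U(x,\omega)1$ at one frequency. With $s=r/\omega$,
$$J_\infty(z,p)=1-|\langle u,1\rangle|^2,\qquad J_r(z,p)=\min_w\{\|w-u\|^2+s^2\|\nabla w\|^2\}.$$
Put $t=s\lambda=r\rho$. The choice $w=u$ and (U1) give (H2). At this frequency, $P(x)$ and $P(z)$ project onto the spans of two unit vectors at distance $\|u-1\|$. This gives (H4). Condition (U3) gives (H5).

It remains to prove (H3). The minimizer is $w=(1-s^2\Delta)^{-1}u$, with Neumann conditions if $Z$ is a box. Thus $J_r=1-\alpha^2$, where
$$\alpha^2=\langle u,w\rangle=\|w\|^2+s^2\|\nabla w\|^2.$$
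Let $\mu$ be the least positive eigenvalue of $-\Delta$. Expansion in eigenfunctions gives
$$J_\infty-J_r\le\min\{\alpha^2,(1+\mu s^2)^{-1}\}.$$

Suppose that $t\ge1$. If $\lambda\le\sqrt t$, then $s\ge\sqrt t$, and the gap is at most $(\mu t)^{-1}$. If $\lambda>\sqrt t$, insert $\|w\|\le\alpha$ and $\|\nabla w\|\le\alpha/s$ into (U2). This gives $\alpha\le\beta(\kappa)+2C_\kappa t^{-1/2}$. We may therefore take $\psi=1$ on $[0,1)$ and
$$\psi(t)=\min\Big\{1,\ (\mu t)^{-1/2}+\inf_\kappa\big(\beta(\kappa)+2C_\kappa t^{-1/2}\big)\Big\},\qquad t\ge1.\tag{6.2}$$
This function is nonincreasing and tends to zero. □

We will use two consequences of compactness.

**Lemma 5**

1. *Let $b$ be a continuous vector-valued function on $\mathcal C\times Z$, nonzero almost everywhere on $Z$ for each point of $\mathcal C$. Then*
$$\beta_0(\kappa)=\sup_{\mathcal C}\left\|\frac{\kappa^2}{|b|^2+\kappa^2}\right\|_{L^2(Z)}\to0\quad\text{as }\kappa\downarrow0.$$
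2. *Let $\varphi$ range over a compact set of nonconstant real functions in $C(Z)$. For each $\lambda_0$ there is $c>0$ such that $1-|\int_Ze^{-i\lambda\varphi}|^2\ge c\lambda^2$ for $0\le\lambda\le\lambda_0$.*

Proof: In the first part, the norms are continuous on $\mathcal C$ and decrease pointwise to zero, so Dini's theorem applies. In the second part, the left-hand side divided by $\lambda^2$ equals
$$\iint\lambda^{-2}\big(1-\cos\lambda(\varphi(h)-\varphi(h'))\big)\,dh\,dh'.$$
This expression extends continuously to $\lambda=0$. It is positive, because $\varphi$ is continuous and nonconstant on the connected set $Z$. It therefore has a positive minimum. □

### 6.2 Moveout models

**Theorem 3** *A smooth moveout model satisfying (M) satisfies (U1)–(U3) for all $\omega\ge1$, so Theorems 1 and 2 apply. If $\tau$ is also analytic in $h$ near $Z$, then, for that model, $\nu(\eta,\Omega)$ is at most a polynomial in $1/\eta$ times $\log(2\Omega)$.*

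Proof: Here $u=e^{-i\lambda\varphi}$, and (U1) is immediate. Define
$$\zeta=\min\{1,\operatorname{dist}(h,\partial Z)/\kappa\}\,\frac{\nabla\varphi}{|\nabla\varphi|^2+\kappa^2}.$$
This Lipschitz vector field vanishes on $\partial Z$, and $|\zeta|+|\operatorname{div}\zeta|\le C\kappa^{-2}$. We have
$$u=(1-\zeta\cdot\nabla\varphi)u+i\lambda^{-1}\zeta\cdot\nabla u.$$
Pair this identity with $w$ and integrate the last term by parts. By Lemma 5 with $b=\nabla\varphi$, we obtain (U2) with
$$\beta(\kappa)=\beta_0(\kappa)+C\kappa^{1/2},\qquad C_\kappa=C\kappa^{-2}.$$
Condition (U3) follows from (6.1) for large $\lambda$, and from Lemma 5 for the remaining values.

In the analytic case, each point of $\mathcal C\times Z$ has a neighborhood on which some iterated directional derivative of a component of $\nabla\varphi$ is bounded away from zero. The classical sublevel estimate states that, if $|f^{(l)}|\ge c$ on an interval and $l\geq1$, then $\{|f|\le t\}$ has length at most $C_l(t/c)^{1/l}$. Fubini's theorem and compactness give
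$$|\{|\nabla\varphi|\le t\}|\le Ct^a$$
uniformly on $\mathcal C$, for some $a>0$. Hence $\beta_0(\kappa)\le\kappa+C\kappa^{a/4}$. By (6.2), $\psi$ decays like a power, so $\Theta$ can be taken polynomial in $1/\eta$. □

### 6.3 The acoustic wave equation

We use the semiclassical calculus [17], with small parameter $1/\omega$. An operator is *negligible* if, for every $l$, it is $O(\omega^{-l})$ from $H^{-l}$ to $H^l$. We identify oriented lines with points of $T^*S^2$: the line with direction $h$, whose nearest point to the origin is $q_0$, corresponds to $(h,-q_0)$.

Two known results are needed.

- *The nontrapping estimate* [4, Theorem 2]. The outgoing resolvent of $-n^{-2}\Delta$ at $\omega^2$, cut off to a fixed ball, has $L^2$ norm $O(1/\omega)$ for large $\omega$. The bound is locally uniform in the smooth nontrapping coefficient $n$.
- *Egorov's theorem* [17, Chapters 11 and 15]. Let $\partial_sV_s=-i\omega T_sV_s$ and $V_0=I$, where $T_s$ is a self-adjoint pseudodifferential operator with compactly supported symbol. For $a\in C_c^\infty$ and bounded $s$,
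$$V_s^*\operatorname{Op}(a)V_s=\operatorname{Op}(a\circ\Psi_s)+O_{L^2\to L^2}(1/\omega).$$
Here $\Psi_s$ is the Hamiltonian flow of the principal symbol of $T_s$. The estimate is uniform over bounded families of symbols.

The next lemma is the counterpart, for the wave equation, of the factorization $DA=AQ$ assumed in [5]. It is an infinitesimal form of the Fourier integral structure of $S$ [1]. We give a proof because we need uniformity in $x$. A dot denotes the derivative in $x$ along a unit vector $v$.

**Lemma 6** *For large $\omega$, $\dot S=i\omega ST$, where $T$ is self-adjoint. Up to a negligible operator, $T$ is pseudodifferential, with a compactly supported symbol that is smooth in $x$. Its principal symbol at a line is the integral $\mathcal I=\int\dot n\,dl$ over the ray entering along that line. All bounds are uniform in $x$ and $v$.*

Proof: In this proof $S^2$ carries its usual area measure; rescaling the measure does not change $S$ or $T$. The derivative $\dot Fg$ is outgoing and satisfies
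$$(\Delta+\omega^2n^2)\dot Fg=-2\omega^2n\dot n\,Fg.$$
Green's formula on large balls gives
$$2i\omega\langle\dot Sg,Sg'\rangle=-2\omega^2\int n\dot n\,Fg\,\overline{Fg'}\,dq.$$
Thus $T=F^*n\dot nF$, which is self-adjoint.

For $n=1$, the operator $F$ is
$$F_0g(q)=\frac\omega{2\pi}\int_{S^2}e^{i\omega q\cdot h}g(h)\,dh.$$
The difference $(F-F_0)g$ is the outgoing solution with source $-\omega^2(n^2-1)F_0g$. By the nontrapping estimate and elliptic regularity, $F:H^{-l}\to H^l_{\rm loc}$ is polynomially bounded in $\omega$. Negligible operators with compactly supported kernels therefore remain negligible when placed between $F^*$ and $F$.

Let $\mathcal P=\frac12(-\omega^{-2}\Delta-n^2)$. Its symbol is $H=\frac12(|\xi|^2-n^2)$, and we write $\Phi^t$ for the flow of $H$. We have $\mathcal PF=0$, and $\mathcal P$ is elliptic off $\{H=0\}$. Hence $T=F^*\mathcal B_0F$ up to a negligible operator, where $\mathcal B_0$ is microsupported in a compact set close to $\{H=0\}$. Its principal symbol $a_0$ equals $n\dot n$ on $\{H=0\}$.

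Solving the usual transport equations gives operators $\mathcal B_t$, with compactly supported kernels, such that $\partial_t\mathcal B_t-i\omega[\mathcal P,\mathcal B_t]$ is negligible. The principal symbol of $\mathcal B_t$ is $a_0\circ\Phi^t$, and its microsupport is carried by $\Phi^{-t}$. Since $F^*[\mathcal P,\mathcal B_t]F=0$, we may replace $\mathcal B_0$ by $\mathcal B_t$ for any fixed $t$.

By nontrapping and compactness, there is one $t_0$, valid for all $x$, for which $\mathcal B_{t_0}$ is microsupported in the incoming region
$$\{|q|>2,\ q\cdot\xi<0\}.$$
Now $(F-F_0)g$ is the convolution of $e^{i\omega|q|}/|q|$ with a polynomially bounded source in the unit ball. For $|q|>2$ and $|q'|\le1$, the gradient of the phase $|q-q'|$ has positive inner product with $q$. By nonstationary phase, $\mathcal B_{t_0}(F-F_0)$ and $\mathcal B_{t_0}^*(F-F_0)$ are negligible. Thus $T=F_0^*\mathcal B_{t_0}F_0$ up to a negligible operator.

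If $a$ is the left symbol of $\mathcal B_{t_0}$, the last operator has kernel
$$\left(\frac\omega{2\pi}\right)^2\int e^{-i\omega q\cdot(h-h')}a(q,h')\,dq.$$
This is negligible off the diagonal. In local coordinates $\vartheta$ on the sphere, write $h-h'=\mathsf M(\vartheta,\vartheta')(\vartheta-\vartheta')$, where $\mathsf M$ is a $3\times2$ matrix. Near the diagonal, use $(-\mathsf M^Tq,\ q\cdot h')$ as variables of integration, and integrate out the last one. The result is a pseudodifferential kernel, whose principal symbol at $(h,-q_0)$ is
$$\int(a_0\circ\Phi^{t_0})(q_0+th,h)\,dt.$$
In the incoming region, a ray coincides with its incoming line. This integral therefore equals $\int n\dot n\,dt$ along the ray. Since $dl=n\,dt$, it equals $\mathcal I$.

All the symbols were constructed smoothly in $x$, and all the estimates are uniform on $K$. □

**Theorem 4** *Let a smooth family of nontrapping media, as in Section 2.2, satisfy (R1) and (R2). Then there is $\omega_0$, depending only on the family, such that (U1)–(U3) hold for $\omega\ge\omega_0$. Consequently, Theorems 1 and 2 apply to arbitrary data with frequencies at least $\omega_0$. For fixed tolerances, the number of wave simulations is $O(\log\Omega)$.*

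Proof: Put $V_s=S(x+sv)^*S(x)$ and $V=V_\rho$, so that $u=V1$. Lemma 6 gives
$$\partial_sV_s=-i\omega T_sV_s,$$
where $T_s$ has principal symbol $\mathcal I_s$. In particular, $\|u-1\|\le C\lambda$.

Let $X_1,X_2,X_3$ be the self-adjoint generators of the rotations of $S^2$. They satisfy $\sum\|X_jw\|^2=\|\nabla w\|^2$. Let $m_j$ be the symbol of $X_j/\omega$. The length of $m=(m_1,m_2,m_3)$ at a line is the distance of that line from the origin. Differentiating $V_s^*X_jV_s$ gives
$$V^*X_jV=X_j+\lambda B_j,\qquad B_j=\frac1\rho\int_0^\rho V_s^*\,i[T_s,X_j]\,V_s\,ds.\tag{6.3}$$

The operator $i[T_s,X_j]$ has principal symbol $\{\mathcal I_s,m_j\}$, the derivative of $m_j$ along the Hamiltonian field of $\mathcal I_s$. Negligible terms in $T_s$ change $V_s$ by $O(\omega^{-\infty})$ in norm. Let $\Psi_s$ be the flow of $\mathcal I_s$. Egorov's theorem gives $B_j=\operatorname{Op}(b_j)+O(1/\omega)$, uniformly on $\mathcal C$, where
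$$b_j=\int_0^1\{\mathcal I_{t\rho},m_j\}\circ\Psi_{t\rho}\,dt=\frac{m_j\circ\Psi_\rho-m_j}{\rho}.$$
The integral extends smoothly to $\rho=0$. Since $X_ju=\lambda VB_j1$, we obtain (U1).

We next identify $\Psi_s$. Varying the medium changes $H$ at the rate $-n\dot n$, whose time integral along a ray is $-\mathcal I_s$. By variation of constants in the ray equations, $\partial_s\chi_{x+sv}$ is the image under $d\chi_{x+sv}$ of the Hamiltonian field of $-\mathcal I_s$. Hence $\chi_{x+sv}\circ\Psi_s$ does not depend on $s$, and
$$\Psi_\rho=\chi_z^{-1}\chi_x.$$

From now on, restrict $b=(b_1,b_2,b_3)$ to the zero section, that is, to the lines $\ell_h$. For $\rho>0$, the number $\rho|b(h)|$ is the distance of $\chi_z^{-1}\chi_x(\ell_h)$ from the origin. For $\rho=0$, we have $|b|=|\nabla\varphi|$, with $\varphi$ as in (R2). By (R1) and (R2), Lemma 5 applies to $b$.

For fixed $\kappa$, the functions $\zeta_j=b_j/(|b|^2+\kappa^2)$ are bounded in $C^\infty(S^2)$. On such functions a semiclassical operator acts, up to $O(1/\omega)$, as multiplication by its symbol on the zero section. Thus
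$$1=\frac{\kappa^2}{|b|^2+\kappa^2}+\sum_jB_j\zeta_j+O_\kappa(1/\omega)\quad\text{in }L^2.$$
Substitute (6.3), apply $V$, and use $1/\omega\le1/\lambda$. The result is
$$u=V\frac{\kappa^2}{|b|^2+\kappa^2}+\frac1\lambda\sum_jX_jV\zeta_j+O_\kappa(1/\lambda).$$
Pairing with $w$ and moving $X_j$ onto $w$ gives (U2), with $\beta=\beta_0$.

Finally, by (6.1), choose $\lambda_0$ so that $|\langle u,1\rangle|\le1/2$ for $\lambda\ge\lambda_0$. Suppose that $\lambda\le\lambda_0$. For $0\le s\le\rho\le\lambda_0/\omega$, the functions $u_s=e^{-i\omega s\varphi}$ are bounded in $C^\infty$. On the zero section, $\mathcal I_s=\varphi+O(s)$. Hence $\|(T_s-\varphi)u_s\|\le C/\omega$, and Duhamel's formula gives
$$\|u-e^{-i\lambda\varphi}\|\le C\lambda/\omega.$$
By Lemma 5, the distance of $e^{-i\lambda\varphi}$ from the constants is at least $c\lambda$. If $\omega_0$ is large enough, the distance of $u$ from the constants is at least $c\lambda/2$. This proves (U3). □

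To see that (R1) and (R2) are compatible with caustics, consider nontrapping media of the form
$$n=1+\phi(|q|)\,g(x,q),$$
where $g$ is a polynomial in $q$, and $\phi(t)=\exp(-1/(1-t^2))$ for $t<1$ and $\phi(t)=0$ otherwise. Rays that enter the unit ball cross its boundary transversally. Using $|q|$ as the independent variable near the crossings, we see that $b$ is analytic in $h$. The two conditions then reduce to $b\not\equiv0$ at each point of $\mathcal C$. In other words, a change of model, finite or infinitesimal, must change the family of outgoing rays.

Now fix any nontrapping medium of this form, whatever its caustics. Choose $k+1$ geometrically distinct rays $\gamma_0,\dots,\gamma_k$ that enter along lines $\ell_h$. Since polynomials are dense, there are polynomials $g_1,\dots,g_k$ with $\int_{\gamma_i}\phi g_j\,dl=\delta_{ij}$. For the perturbations $\phi\sum x_jg_j$, the function $\varphi$ is nonconstant in every direction $v$. By continuity, the hypotheses of Theorem 4 hold on a cube of coefficients around the given medium. The size of this cube is independent of the frequency.

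### 6.4 Two consequences

We assume here a model of the form (2.1) satisfying (U1)–(U3). The first consequence is recovery of the model, to within a multiple of the wavelength, under noise that may be much stronger than the signal.

**Corollary 1** *Let $d=p+e$, where $0\ne p\in\mathcal M(x_*)$ has frequencies at least $\omega_1$. Suppose that $\|P(x)e\|\le\|p\|/4$ for all $x\in K$; the norm of $e$ is unrestricted. If Theorem 1 is applied with $\epsilon\le\|p\|/(2\|d\|)$, then $|\hat x-x_*|\le C/\omega_1$, where $C$ depends only on the family of models.*

Proof: We have $\|P(x_*)d\|\ge3\|p\|/4$. Theorem 1 gives $\|P(\hat x)d\|\ge\|p\|/2$, and hence $\|P(\hat x)p\|\ge\|p\|/4$. By (6.1), this bounds $\omega_1|\hat x-x_*|$. □

The second consequence is that finite values of $r$ are essential. The algorithm of Theorem 1 touches the data only through linear combinations, inner products, and inner solves of fixed relative accuracy. Call an algorithm, possibly randomized, an *OLS method* if it has the same access but uses only $r=\infty$. This includes random searches driven by values of $J_\infty$ computed from such solves.

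**Theorem 5** *Fix a relative accuracy $0<\theta\le1/2$. There is $c>0$ with the following property for every integer $\Omega\ge\omega_0$. Suppose that an OLS method uses at most $l$ inner solves. Suppose also that, for all exact unit data of frequency $\Omega$ and all admissible solver errors, it returns $\hat x$ with $J_\infty(\hat x,d)\le1/2$ with probability at least $1/2$. Then $l\ge c\,\Omega^k-1$.*

Proof: Choose $x_*$ uniformly in $K$, and let $d=U(x_*,\Omega)1$. By (6.1), there is $\lambda_1$ such that $\|P(z)d\|\le\theta$ whenever $|z-x_*|\ge\lambda_1/\Omega$. At such a point, the solver is allowed to return zero for any multiple of $d$. Let it do so.

As long as all answers are zero, the method holds only multiples of $d$ and learns nothing about $x_*$. The query points and the output of the run with all answers zero are therefore independent of $x_*$. The probability that one of them lies within $\lambda_1/\Omega$ of $x_*$ is at most $(l+1)(2\lambda_1/\Omega)^k$.

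If none does, that run is the actual run, and $J_\infty(\hat x,d)\ge1-\theta^2>1/2$. Hence $(l+1)(2\lambda_1/\Omega)^k\ge1/2$. □

## References

[1] ALEXANDROVA, I. [2005]. Structure of the semi-classical amplitude for general scattering relations, *Comm. Partial Differential Equations 30*, 1505–1535.

[2] BRIËT, J. and CASTRO-SILVA, D. [2025]. A near-optimal quadratic Goldreich–Levin algorithm, arXiv:2505.13134.

[3] FRIEZE, A. and KANNAN, R. [1999]. Quick approximation to matrices and applications, *Combinatorica 19*, 175–220.

[4] GALKOWSKI, J., SPENCE, E. A., and WUNSCH, J. [2020]. Optimal constants in nontrapping resolvent estimates and applications in numerical analysis, *Pure Appl. Anal. 2*, 157–202; arXiv:1810.13426.

[5] GOCKENBACH, M. S. [1994]. An Abstract Analysis of Differential Semblance Optimization, thesis, Rice University.

[6] GOCKENBACH, M. S., SYMES, W. W., and TAPIA, R. A. [1995]. The dual regularization approach to seismic velocity inversion, *Inverse Problems 11*, 501–531.

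[7] GOLDREICH, O. and LEVIN, L. A. [1989]. A hard-core predicate for all one-way functions, *Proc. 21st ACM Symposium on Theory of Computing*, 25–32.

[8] HARRACH, B. [2026]. A fully globalized solver for discretized inverse elliptic coefficient problems with exact data, arXiv:2609.03631.

[9] KUSHILEVITZ, E. and MANSOUR, Y. [1993]. Learning decision trees using the Fourier spectrum, *SIAM J. Comput. 22*, 1331–1348.

[10] PRICE, E. and SONG, Z. [2016]. A robust sparse Fourier transform in the continuous setting, arXiv:1609.00896.

[11] SMITH, K. M. [2016]. New algorithms for radio pulsar search, arXiv:1610.06831.

[12] STOLK, C. C. and SYMES, W. W. [2003]. Smooth objective functionals for seismic velocity inversion, *Inverse Problems 19*, 73–89.

[13] SYMES, W. W. [1999]. All stationary points of differential semblance are asymptotic global minimizers: layered acoustics, *Stanford Exploration Project Report 100*, 71–92.

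[14] SYMES, W. W. [2021]. Error bounds for extended source inversion applied to an acoustic transmission inverse problem, arXiv:2110.15494.

[15] SYMES, W. W. [2022]. Efficient computation of extended surface sources, arXiv:2203.16573.

[16] SYMES, W. W., CHEN, H., and MINKOFF, S. E. [2024]. A numerical investigation of matched source waveform inversion applied to acoustic transmission data, arXiv:2412.06074.

[17] ZWORSKI, M. [2012]. Semiclassical Analysis, American Mathematical Society, Providence.
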